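# A short proof of the approximation scheme for generalized fractional programs with a fixed number of ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Zhang and Wang gave an approximation scheme for minimizing, over a polytope, a nondecreasing function of a fixed number of positive affine ratios, where the function satisfies a scaling inequality. This article proves their theorem in two steps. The classical rounding to a geometric grid gives the approximation guarantee for all real data. One determinant identity gives their operation bound for integer data. The proof uses no equivalent optimization problem, no approximate Pareto set and no theory of fractional programming. A short supplement covers their pruned search of the grid, and an example shows that their operation bound cannot hold uniformly for real data.

**MSC:** 90C32; 90C26; 68W25

**Keywords:** generalized fractional programming; approximation algorithm; linear feasibility; computational complexity

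## 1 Introduction

The subject of this article is the nonconvex problem

$$
(P):\quad\begin{cases}\min\ f(x)=G(r_1(x),\dots,r_p(x)),\qquad r_i(x)=\dfrac{c_i^\top x+c_{0i}}{d_i^\top x+d_{0i}},\\[2mm] \text{s.t. } x\in\Omega=\{x\in\mathbb R^n: Ax\le b,\ x\ge0\}.\end{cases}
$$

Here $A$ has $m$ rows, $\Omega$ is nonempty and compact, and all numerators and denominators are positive on $\Omega$. The continuous function $G:\mathbb R^p_+\to\mathbb R_+$ is nondecreasing and satisfies a scaling inequality with exponent $k$, stated in Section 2. Three familiar cases are:

(a) *Multiplicative programs*, where $G(y)=\prod_i y_i$ and $k=p$. These are NP-hard already for $p=2$ [2].

(b) *Sums of ratios*, where $G(y)=\sum_i y_i$ and $k=1$.

(c) *Fractional polynomial programs*, where $G$ is a polynomial of degree $k$ with nonnegative coefficients.

Because exact minimization is hard, one looks for solutions of the following kind.

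**Definition 1** For $\varepsilon>0$, a point $x^*\in\Omega$ is an *$\varepsilon$-approximation solution* of (P) if $f(x^*)\le(1+\varepsilon)f(x)$ for every $x\in\Omega$.

An algorithm that finds such a point in time polynomial in the input size and $1/\varepsilon$ is a fully polynomial time approximation scheme (FPTAS).

The earlier work closest to this article uses geometric grids. Papadimitriou and Yannakakis [3] constructed approximate Pareto sets by solving a gap problem at each grid point. Mittal and Schulz [4] used such sets to optimize low-rank functions over a polytope. Depetrini and Locatelli [5] gave an FPTAS for sums and products of a fixed number of ratios, which Locatelli [6] extended to a wider class. Shen, Zhang and Wang [1, Theorems 3 and 4] treated (P) by a pruned search of the grid. For fixed $p$, their bound on the number of operations is

$$
O\!\left(\left[\frac{2k(n+1)\ln(n\lambda)}{\varepsilon}\right]^pT(m+p,n)\right).\tag{1.1}
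$$

Here $\lambda$ is the maximum of $1$ and the absolute values of the entries of $A,b,c_i,c_{0i},d_i,d_{0i}$. The quantity $T(m+p,n)$ is the cost of a linear feasibility problem with $m+p$ constraints in $n$ nonnegative variables.

The purpose here is to prove this theorem in fewer steps. The rounding idea belongs to the works just cited, and I claim no new algorithmic method. The simplification has two parts.

First, the rounding is applied directly to $f$. This avoids the two reformulations and two preparatory theorems of [1], as well as the Pareto sets and gap problems of [3, 4].

Second, the range of the grid is read from the input. The proof in [1] locates the extrema of each ratio by quasi-concavity and quasi-convexity, imports a bound on vertex coordinates, and rescales the numerators and denominators. These three steps are replaced by one observation: at a vertex, each ratio is a quotient of two nonzero integer determinants. This is a variant of the standard determinant estimates of linear programming [7].

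The approximation guarantee is proved for real data and every $\varepsilon>0$. The bound (1.1) is proved for integer data with $n\lambda\ge2$ and $\varepsilon\le1$. The last two conditions only keep the expression from degenerating. Although (1.1) is stated in [1] for real data, its $O$-symbol there absorbs a quantity that depends on the instance. Remark 2 recovers that version, and Example 1 shows that the dependence cannot be removed.

Section 2 fixes the notation. Sections 3.1 and 3.2 contain the proof, and Section 3.3 applies it to the particular search in [1]. Section 4 gives the example, and Sections 5 and 6 close the article.

## 2 Parametric description of the problem

Inequalities between vectors are coordinatewise. As in [1], we assume that for some constant $k>0$:

- **(A1)** $G(y)\le G(y')$ whenever $0\le y\le y'$;
- **(A2)** $\delta^kG(y)\le G(\delta y)$ whenever $y\ge0$ and $0<\delta<1$.

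Write $r=(r_1,\dots,r_p)$. For $t\in\mathbb R^p$, put

$$
S(t)=\{x\in\Omega:r(x)\le t\}=\{x\in\Omega: c_i^\top x+c_{0i}\le t_i(d_i^\top x+d_{0i}),\ i=1,\dots,p\}.
$$

Call $t$ *feasible* if $S(t)\ne\emptyset$. Deciding this, and finding a point of $S(t)$ when there is one, is a linear feasibility problem of cost $T(m+p,n)$. An evaluation of $G$ counts as one operation. Bit complexity is treated in Remark 1.

## 3 The approximation algorithm

### 3.1 The algorithm and its convergence

Take bounds $0<l_i\le r_i(x)\le u_i$ valid on $\Omega$, and take $\delta\in(0,1)$ with $\delta^k\ge1/(1+\varepsilon)$. Define the grid

$$
\Gamma=\{(\delta^{s_1}u_1,\dots,\delta^{s_p}u_p):\ s_i\in\mathbb Z_{\ge0},\ \delta^{s_i}u_i\ge l_i\text{ for all }i\}.
$$

Its exponents satisfy $s_i\le\ln(u_i/l_i)/\ln(1/\delta)$, so

$$
|\Gamma|\le\prod_{i=1}^p\left[1+\frac{\ln(u_i/l_i)}{\ln(1/\delta)}\right].\tag{3.1}
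$$

> **Algorithm 1**
>
> **Step 1.** By checking each point of $\Gamma$, find a feasible $t^*\in\Gamma$ with the least value of $G$.
>
> **Step 2.** Return any $x^*\in S(t^*)$.

**Theorem 1** *Under (A1) and (A2), Algorithm 1 returns an $\varepsilon$-approximation solution of (P).*

*Proof* Let $x\in\Omega$. Let $z_i$ be the last term of the sequence $u_i,\delta u_i,\delta^2u_i,\dots$ that is at least $r_i(x)$. Then $z\in\Gamma$ and $\delta z\le r(x)\le z$. Thus $z$ is feasible, and so $t^*$ exists. By (A1), the choice of $t^*$, (A2), and (A1) again,

$$
f(x^*)\le G(t^*)\le G(z)\le\delta^{-k}G(\delta z)\le(1+\varepsilon)f(x).\qquad\square
$$

### 3.2 The complexity of the algorithm

It remains to supply the bounds $l_i$ and $u_i$. Put $B=(n+1)!\,\lambda^{n+1}$.

**Lemma 1** *If the data are integers, then $1/B\le r_i(x)\le B$ for all $x\in\Omega$ and all $i$.*

*Proof* Both inequalities become linear in $x$ when the denominator is cleared, so it suffices to check them at a vertex $v$ of $\Omega$. Choose $n$ linearly independent constraints that are tight at $v$, and write them as $Mv=h$. For any $c$ and $c_0$,

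$$
\det\begin{pmatrix}M&-h\\ c^\top&c_0\end{pmatrix}=(c^\top v+c_0)\det M,
$$

as one sees by adding $v_j$ times column $j$ to the last column for each $j\le n$. Hence $r_i(v)$ is a quotient of two nonzero determinants of order $n+1$, whose entries are integers in $[-\lambda,\lambda]$. Each determinant has absolute value between $1$ and $B$. $\square$

For $0<\varepsilon\le1$, choose $\delta>0$ so that

$$
\frac1{1+\varepsilon}\le\delta^k\le e^{-\varepsilon/2}.\tag{3.2}
$$

The value $\delta=(1+\varepsilon)^{-1/k}$ used in [1] qualifies, since $e^{\varepsilon/2}\le1+\varepsilon$ in this range.

**Theorem 2** *Fix $p$ and $k$. Assume (A1), (A2), integer data, $n\lambda\ge2$ and $0<\varepsilon\le1$. Run Algorithm 1 with $\delta$ as in (3.2) and with $l_i=1/B$, $u_i=B$, or with any tighter valid bounds. Then it finds an $\varepsilon$-approximation solution of (P) within the operation bound (1.1).*

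*Proof* Correctness follows from Lemma 1 and Theorem 1. We have $u_i/l_i\le B^2$, $\ln(1/\delta)\ge\varepsilon/(2k)$ and $B\le(2n\lambda)^{n+1}\le(n\lambda)^{2(n+1)}$. Therefore (3.1) gives

$$
|\Gamma|\le\left[1+\frac{4k\ln B}{\varepsilon}\right]^p\le\left[1+\frac{8k(n+1)\ln(n\lambda)}{\varepsilon}\right]^p.\tag{3.3}
$$

Each grid point costs one feasibility problem and at most one evaluation of $G$. For fixed $p$ and $k$, this gives (1.1). $\square$

**Remark 1** For fixed $p$ and $k$ and rational data, Algorithm 1 is an FPTAS in the bit model, provided that values of $G$ at rational points can be compared in polynomial time. To see this, clear the denominators of the data, round $k$ up to an integer, and replace $\varepsilon$ by $1/\lceil1/\varepsilon\rceil$. The rational number $\delta=1-\varepsilon/(2k)$ satisfies (3.2), because

$$
\frac{1}{1+\varepsilon}\le1-\frac{\varepsilon}{2}\le\Bigl(1-\frac{\varepsilon}{2k}\Bigr)^k\le e^{-\varepsilon/2}.
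$$

Every grid coordinate has the form $\delta^sB$ with $s\le4k\ln B/\varepsilon$, so its bit length is polynomial in the input size and $1/\varepsilon$. Rational linear feasibility problems are solvable in polynomial time by Khachiyan's theorem (see [7]).

**Remark 2** For real data, the analysis in [1] assumes that all numerators and denominators are at least $1$ on $\Omega$. It also uses an instance-dependent number $\rho\ge1$ for which each $r_i$ attains its extrema at points with coordinates at most $\rho(n\lambda)^n$. At those points, every numerator and denominator lies between $1$ and $B'=2\rho(n\lambda)^{n+1}$. Thus $1/B'\le r_i\le B'$ on $\Omega$, and the first inequality of (3.3) holds with $B'$ in place of $B$. Absorbing $\rho$ into the $O$-symbol, as [1] does, gives (1.1).

### 3.3 The pruned search

The approximation scheme is now established. The theorems in [1] refer to a particular search of $\Gamma$, so we also check that this search carries out Step 1.

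The search starts by scheduling $u=(u_1,\dots,u_p)$. To *process* a point $t$, it computes

$$
a=a(t)=\min\{j\in\mathbb Z_{\ge0}:\delta^jt\text{ is infeasible}\}.
$$

If $a\ge1$, it records $\delta^{a-1}t$ and schedules all points of $\Gamma$ obtained by multiplying some coordinates of $t$ by $\delta^a$. Each scheduled point is processed once, except that points known to be infeasible may be dropped. Finally, $t^*$ is a recorded point with the least value of $G$.

**Theorem 3** *Under (A1), the pruned search finds a feasible point of $\Gamma$ with the least value of $G$. If the values $a(t)$ are stored, it checks each grid point at most once. Theorems 1 and 2 then hold for this search as well.*

*Proof* A point with some $t_i<l_i$ is infeasible and needs no check. Hence $a(t)$ is finite and all recorded points are feasible points of $\Gamma$.

Let $z\in\Gamma$ be feasible, so that every point above $z$ is feasible too. Among the processed points $t\ge z$, of which $u$ is one, choose a minimal one. Then $a=a(t)\ge1$. Suppose that $z_i\le\delta^at_i$ for some $i$. Multiplying coordinate $i$ of $t$ by $\delta^a$ would give a smaller scheduled point above $z$. It would be feasible and hence processed, contrary to minimality.

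So $z_i>\delta^at_i$ for all $i$. Since $z_i/t_i$ is a power of $\delta$, this means $z\ge\delta^{a-1}t$. Therefore $G(t^*)\le G(\delta^{a-1}t)\le G(z)$.

Finally, $a(t)=0$ for infeasible $t$, and $a(t)=1+a(\delta t)$ otherwise. With these values stored and $p$ fixed, the search uses at most one check per grid point and $O(|\Gamma|)$ further operations. $\square$

## 4 An example

The following example shows that (1.1) cannot hold for real data with a constant independent of the instance.

**Example 1** Let $n=m=1$, $p=k=2$ and $\varepsilon=1$. For an integer $J\ge2$, take

$$
\Omega=\{x\ge0:4^{-J}x\le2\},\qquad r(x)=\Bigl(x+1,\ \frac1{x+1}\Bigr).
$$

Then $\lambda=2$ for every $J$, and all numerators and denominators are at least $1$. Define $G_0(y)=y_1y_2$ and

$$
G_j(y)=\min\Bigl\{y_1y_2,\ \tfrac14\bigl(\max\{4^{-j}y_1,\,4^jy_2\}\bigr)^2\Bigr\},\qquad j=1,\dots,J.
$$

These functions are continuous, nondecreasing and homogeneous of degree $2$, so they satisfy (A1) and (A2). The function $G_j$ differs from $G_0$ only on the cone

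$$
C_j=\{y:\ y_1,y_2>0,\ \ 16^j/4<y_1/y_2<4\cdot16^j\},
$$

and these cones are pairwise disjoint. For $G=G_j$ we have $f(4^j-1)=1/4$, whereas $f(x)=1$ if $r(x)\notin C_j$. Every $1$-approximation solution for $G_j$ therefore satisfies $r(x)\in C_j$.

Consider a deterministic algorithm that accesses $G$ only by evaluating it. Suppose that on $G_0$ it makes at most $J-2$ evaluations and returns $x^*$. Some $C_j$ contains neither an evaluation point nor $r(x^*)$. On $G_j$ the algorithm then returns the same $x^*$, which is not a $1$-approximation solution.

Hence every correct algorithm of this kind, including that of [1], makes at least $J-1$ evaluations on $G_0$. None of $n,m,p,k,\lambda,\varepsilon$ depends on $J$.

## 5 Results and discussion

The two steps of the proof are independent. Theorem 1 uses nothing about the functions $r_i$ beyond positive bounds and the ability to test $S(t)$. Lemma 1 does not involve $G$, and it makes any preliminary optimization of the ratios unnecessary.

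No attempt has been made to lower the exponent $p$. Grids of dimension $p-1$, combined with a subproblem that optimizes the remaining objective, are studied in [8].

## 6 Conclusion

Under (A1) and (A2), the approximation guarantee of [1] follows from one chain of four inequalities. For fixed $p$ and $k$ and integer data, its operation bound follows from one determinant identity and a count of grid points. For real data the guarantee is unchanged, but the operation bound must include a further dependence on the instance.
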